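\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\dld{\mbox{$\mathcal{DLFD}$}}
\def\id{\mathit{Id}}
\def\pf{\mathsf{Pf}}
\def\dls{\sqsubseteq}
\def\mf{\models_{\mathrm{fin}}}
\def\T{\mathcal{T}}
\def\init{\mathit{Init}}
\def\inc{\mathsf{inc}}
\def\dec{\mathsf{dec}}
\def\halt{\mathsf{halt}}

\begin{document}
\pagestyle{plain}

\title{Undecidability of Finite Model Reasoning\\ in \dld\ without Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  We give a short proof of Toman and Weddell's theorem that finite logical
  implication in \dld\ is undecidable. It is a direct reduction from
  two-counter machines that uses two features and three path functional
  dependencies (PFDs).
\end{abstract}

Over arbitrary interpretations, logical implication in \dld\ is
EXPTIME-complete \cite{TW01,TW05b}. Toman and Weddell \cite{TW14} showed that
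it is undecidable over finite ones. Their proof passes from Turing machines to
tiled rectangles and then to tiled tori, and it axiomatizes a torus with twelve
features and thirty-two PFDs. The proof in this note has no grid to axiomatize.
It uses two keys and one further unary PFD, and the only result it assumes is
the undecidability of halting for two-counter machines. A variant with four
features and ten PFDs recovers the additional observation in \cite{TW14} that
unary keys and unary functional dependencies between single features suffice.

\section{Preliminaries}\label{s:def}

\begin{definition}[Description Logic \dld]
  An \emph{interpretation} consists of a nonempty domain $\Delta$, a subset of
  $\Delta$ for each primitive concept $C$, and a total function
  $\Delta\to\Delta$ for each feature $f$. We use the same symbol for an
  expression and for its interpretation. A \emph{path expression} is either
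  $\id$, denoting the identity, or $f.\pf$ for a path expression $\pf$,
  denoting $x\mapsto\pf(f(x))$. A trailing $\id$ after a feature is omitted.
  Figure~\ref{fig:DL} gives the \emph{concept descriptions}.

  A \emph{terminology} $\T$ is a finite set of \emph{inclusion dependencies}
  $D\dls E$, and a \emph{model} of $\T$ is an interpretation in which
  $D\subseteq E$ for each of them. The \emph{finite logical implication
  problem} is to decide, given $\T$ and $D\dls E$, whether $D\subseteq E$ in
  every model of $\T$ with a finite domain. If so, we write $\T\mf D\dls E$.
\end{definition}

\begin{figure}[ht]
\hrule
\[
\begin{array}{rcl@{\qquad}l}
\multicolumn{3}{c}{\textsc{Syntax}} & \multicolumn{1}{c}{\textsc{Semantics}}\\[1mm]
D & ::= & C & \text{the given subset of }\Delta\\
  & | & D_1\sqcap D_2 & D_1\cap D_2\\
  & | & \neg D & \Delta\setminus D\\
  & | & \forall f.D & \{x : f(x)\in D\}\\[2mm]
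E & ::= & D & \\
  & | & E_1\sqcap E_2 & E_1\cap E_2\\
  & | & D:\pf_1,\ldots,\pf_k\to\pf
      & \{x : \pf(x)=\pf(y)\text{ for all }y\in D\text{ such that}\\
  &&& \phantom{\{x :{}}\pf_i(x)=\pf_i(y)\text{ for }i=1,\ldots,k\}
\end{array}
\]
\hrule
\caption{\sc Concept Descriptions of \dld.}\label{fig:DL}
\end{figure}

We use $\top$, $\bot$, $\sqcup$ and $\leftrightarrow$ as the usual Boolean
abbreviations on descriptions of the form $D$. An inclusion dependency whose
right-hand side comes from the last line of Figure~\ref{fig:DL} is a
\emph{PFD}. For features $f$ and $g$, we call $D\dls D:f\to\id$ a \emph{unary
key} and $D\dls D:f\to g$ a \emph{unary functional dependency}. The former says
that $f$ is injective on $D$.

\section{Undecidability}\label{s:undec}

We represent a configuration of a two-counter machine by an equivalence class,
and a counter by the number of marked objects in that class. This idea was used
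by Pratt-Hartmann \cite{PH14} for two-variable logic with counting and two
equivalence relations, and adapted by Fiuk, Kiero\'nski and Michielini
\cite{FKM25} to nested equivalences. Those logics can quantify existentially
over the members of a class. Here the required member is supplied by the fact
that an injection of a finite set into itself is onto. Counting of this kind
also produces the incoming features in \cite{TW14}, and it underlies the cycle
rules of \cite{CKV90}. Our contribution is the pair of lines (\ref{e:active})
and (\ref{e:next}) below, which provide all the structure that the simulation
needs.

A \emph{two-counter machine} $M$ is a finite list of instructions, numbered
from $0$. Each has one of the following forms, where $i\in\{1,2\}$ and $r,s$
are instruction numbers:
\begin{itemize}
\item $\inc(i,r)$: add one to counter $i$ and go to $r$;
\item $\dec(i,r,s)$: if counter $i$ is positive, subtract one from it and go to
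  $r$; otherwise go to $s$.
\end{itemize}
A \emph{configuration} $(q,c_1,c_2)$ lists the current instruction and the two
counter values, and it has exactly one successor. Let
$\gamma_0,\gamma_1,\ldots$ be the run from $\gamma_0=(0,0,0)$. We say that $M$
\emph{returns} if $\gamma_m=\gamma_0$ for some $m\geq1$.

It is undecidable whether a machine returns. Indeed, when an instruction
$\halt$ is also allowed, it is undecidable whether the run from $(0,0,0)$
reaches $\halt$ \cite[Chapter~14]{Min67}. Given such a machine, first redirect
all jumps to $0$ to a copy of instruction $0$. Then replace each $\halt$, at
position $h$ say, by $\dec(1,h,h')$, where $h'$ is a new position holding
$\dec(2,h',0)$. These two loops empty the counters and jump to $0$, so the new
machine returns if and only if the old one halts.

The terminology $\T_M$ for a machine $M$ has two features, $t$ (``time'') and
$n$ (``next''). A \emph{block} of an interpretation is a class of the
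equivalence relation $t(x)=t(y)$. Note that a concept $\forall t.D$ contains
every block that it meets. We build $\T_M$ in four steps.

\begin{enumerate}\itemsep=3pt
\item Introduce a concept $A$ of \emph{active} objects:
\begin{equation}\label{e:active}
  \top\dls\forall t.A,\qquad A\dls A:t\to\id.
\end{equation}
In a finite model, $t$ maps $A$ injectively into $A$, and hence onto $A$. Every
value $t(x)$ lies in $A$, so it equals $t(a)$ for exactly one $a\in A$. Thus
\emph{every block contains exactly one active object}.

\item Make $n$ permute the blocks:
\begin{equation}\label{e:next}
  \top\dls\top:n\to\id,\qquad \top\dls\top:t\to n.t.
\end{equation}
In a finite model, $n$ is a permutation, so $n^N$ is the identity for some
$N\geq1$. The second PFD says that $t(x)=t(y)$ implies $t(n(x))=t(n(y))$, and
applying it $N-1$ more times gives the converse. Thus \emph{$n$ maps every
block $B$ bijectively onto a block $n(B)$}.

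\item Introduce a concept $Q_q$ for each instruction number $q$. For $i=1,2$,
introduce a concept $C_i$ to mark the units of counter $i$ and a concept $Z_i$
to certify that there are none. Write $K_i$ (``keep'') for
$C_i\leftrightarrow\forall n.C_i$, and let only active objects change their
marks:
\begin{equation}\label{e:frame}
  Q_q\sqcap Q_r\dls\bot\ \ (q\neq r),\qquad
  \forall t.Z_i\dls\neg C_i,\qquad
  \neg A\dls K_1\sqcap K_2.
\end{equation}

\item Have the active object execute the instruction. If instruction $q$ is
$\inc(i,r)$, add
\begin{equation}\label{e:inc}
  A\sqcap\forall t.Q_q\dls
  K_{3-i}\sqcap\neg C_i\sqcap\forall n.C_i\sqcap\forall n.\forall t.Q_r.
\end{equation}
If it is $\dec(i,r,s)$, add
\begin{equation}\label{e:dec}
\begin{split}
  A\sqcap\forall t.Q_q\dls{}& K_{3-i}\sqcap\neg\forall n.C_i\sqcap{}\\
  &\bigl((C_i\sqcap\forall n.\forall t.Q_r)\sqcup
        (\forall t.Z_i\sqcap\forall n.\forall t.Q_s)\bigr).
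\end{split}
\end{equation}
\end{enumerate}
Let $\init$ be $\forall t.Q_0\sqcap\forall t.Z_1\sqcap\forall t.Z_2$. We claim
that
\[
  M\text{ returns}\quad\text{if and only if}\quad\T_M\not\mf\init\dls\bot.
\]

\paragraph{From a finite model to a returning run.}
Take a finite model of $\T_M$ in which $\init$ is nonempty. Say that a block
$B$ \emph{encodes} $(q,c_1,c_2)$ if $B\subseteq\forall t.Q_q$ and
$|B\cap C_i|=c_i$ for $i=1,2$. By (\ref{e:frame}), a block encodes at most one
configuration, and a block $B_0$ that meets $\init$ encodes $\gamma_0$.

Suppose that $B$ encodes $(q,c_1,c_2)$. Let $a$ be its active object and $i$
the counter named in instruction $q$. By (\ref{e:frame}), the bijection
$n:B\to n(B)$ preserves membership and non-membership in $C_1$ and $C_2$,
except possibly at $a$. The object $a$ satisfies the right-hand side of
(\ref{e:inc}) or (\ref{e:dec}). So counter $3-i$ is unchanged, and one of three
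cases holds.
\begin{itemize}
\item In (\ref{e:inc}), $a\notin C_i$ and $n(a)\in C_i$. Counter $i$ rises by
  one, and $n(B)\subseteq\forall t.Q_r$.
\item In the first alternative of (\ref{e:dec}), $a\in C_i$ and
  $n(a)\notin C_i$. Counter $i$ is positive and falls by one, and
  $n(B)\subseteq\forall t.Q_r$.
\item In the second alternative, $B\subseteq\forall t.Z_i$ and
  $n(a)\notin C_i$. Counter $i$ is zero and stays zero, and
  $n(B)\subseteq\forall t.Q_s$.
\end{itemize}
In each case $n(B)$ encodes the successor configuration. Hence $n^j(B_0)$
encodes $\gamma_j$ for all $j$. Since $n^N(B_0)=B_0$, we obtain
$\gamma_N=\gamma_0$.

\paragraph{From a returning run to a finite model.}
Let $\gamma_m=\gamma_0$ with $m\geq1$. The run is then periodic, so we can
write $\gamma_j=(q_j,c_1(j),c_2(j))$ for $j\in\mathbb{Z}_m$, and all counter
values are less than $m$. Put $a_j=\max\{1,c_i(j),c_i(j+1)\}$, where $i$ is the
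counter named in instruction $q_j$. On
$\Delta=\mathbb{Z}_m\times\{1,\ldots,m\}$ define
\[
\begin{array}{r@{\;}l@{\qquad}r@{\;}l}
  n(j,k)&=(j+1,k), & t(j,k)&=(j,a_j),\\[1mm]
  A&=\{(j,k):k=a_j\}, & Q_q&=\{(j,k):q_j=q\},\\[1mm]
  C_i&=\{(j,k):k\leq c_i(j)\}, & Z_i&=\{(j,k):c_i(j)=0\}.
\end{array}
\]
Figure~\ref{f:run} shows an example. Constraints (\ref{e:active}),
(\ref{e:next}) and the first two in (\ref{e:frame}) are immediate. If step $j$
changes counter $i$, it does so between the values $a_j-1$ and $a_j$. In
passing from column $j$ to column $j+1$, the only change of marks is then that
row $a_j$ enters $C_i$ (for an increment) or leaves it (for a decrement).
Otherwise step $j$ finds counter $i$ to be zero. In that case no mark changes,
column $j$ lies in $\forall t.Z_i$, and $(j+1,a_j)\notin C_i$. In all cases
column $j$ lies in $\forall n.\forall t.Q_{q_{j+1}}$. This verifies the last
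constraint in (\ref{e:frame}), as well as (\ref{e:inc}) and (\ref{e:dec}).
Finally, $(0,1)\in\init$.

\begin{figure}[t]
\[
\begin{array}{l@{\quad}ccccccccc}
k=3,4,5 & \circ &\to& \circ &\to& \circ &\to& \circ &\to& \circ\\[2mm]
k=2 & \circ &\to& \boxed{\circ} &\to& \boxed{\bullet} &\to& \circ &\to& \circ\\[2mm]
k=1 & \boxed{\circ} &\to& \bullet &\to& \bullet &\to& \boxed{\bullet} &\to& \boxed{\circ}\\[2mm]
\gamma_j & (0,0,0) && (1,1,0) && (2,2,0) && (2,1,0) && (2,0,0)
\end{array}
\]
\caption{{\sc A Model for the Machine} $\inc(1,1);\ \inc(1,2);\ \dec(1,2,0)$.
Columns are blocks, boxed objects are active, and filled objects are in $C_1$.
The arrows show $n$, which also maps the last column to the first.}\label{f:run}
\end{figure}

\medskip
This proves the claim. As $\T_M$ is computable from $M$, we have the main
result of \cite{TW14}.

\begin{theorem}\label{t:main}
Finite logical implication in \dld\ is undecidable. This holds already for
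terminologies with two features whose only PFDs are the three in
{\rm(\ref{e:active})} and {\rm(\ref{e:next})}.
\end{theorem}

Finite satisfiability of terminologies, and so of knowledge bases, is
undecidable as well: add $\top\dls\forall e.\init$ to $\T_M$ for a new feature
$e$.

\paragraph{Unary keys and unary functional dependencies.}
One PFD of $\T_M$ contains the path $n.t$, whereas the PFDs in \cite{TW14} use
only single features and $\id$. To meet this further restriction, we give even
and odd time steps their own copies of $n$ and $t$. The four copies induce two
nested pairs of equivalence relations, as in \cite{FKM25}.

Let $P_0$ be a new primitive concept, let $P_1=\neg P_0$, and write
$\bar p=1-p$. The terminology $\T'_M$ contains, for $p=0,1$ and $i=1,2$,
\begin{gather}
  \top\dls\forall n_p.P_{\bar p}\sqcap\forall t_p.(P_p\sqcap A),\qquad
  P_{\bar p}\dls (C_i\leftrightarrow\forall n_p.C_i),\label{e:types}\\
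  P_p\dls P_p:n_p\to\id,\qquad
  P_{\bar p}\dls P_{\bar p}:n_p\to\id,\qquad
  \top\dls\top:n_p\to t_{\bar p},\label{e:np}\\
  P_p\sqcap A\dls(P_p\sqcap A):t_p\to\id,\qquad
  P_p\dls P_p:t_p\to t_{\bar p}.\label{e:tp}
\end{gather}
Each description $D$ in (\ref{e:frame})--(\ref{e:dec}), and also $\init$, is a
Boolean combination of primitive concepts and of concepts $\forall t.C$,
$\forall n.\forall t.C$ and $\forall n.C_i$, with $C$ primitive. Obtain $D^p$
by replacing the latter three by $\forall t_p.C$, $\forall t_{\bar p}.C$ and
$\forall n_p.C_i$, respectively. For each $D\dls E$ in
(\ref{e:frame})--(\ref{e:dec}) and each $p$, add the \emph{translation}
$P_p\sqcap D^p\dls E^p$ to $\T'_M$. Suppose that an interpretation of all six
features satisfies, for all $p$, $i$ and $x\in P_p$,
\begin{equation}\label{e:agree}
  t(x)=t_p(x),\qquad t(n(x))=t_{\bar p}(x),\qquad
  n(x)\in C_i\Leftrightarrow n_p(x)\in C_i.
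\end{equation}
Then $D$ and $D^p$ agree on $P_p$, so (\ref{e:frame})--(\ref{e:dec}) hold
exactly when their translations do. We use this to show that $M$ returns if and
only if $\T'_M\not\mf P_0\sqcap\init^0\dls\bot$.

Take a finite model of $\T'_M$ in which $P_0\sqcap\init^0$ is nonempty. By
(\ref{e:types}) and (\ref{e:np}), $n_p$ takes all its values in $P_{\bar p}$
and permutes that set. For $x\in P_p$ we can therefore define $n(x)$ as the
unique $y\in P_{\bar p}$ with $n_p(y)=n_p(x)$, and we put $t(x)=t_p(x)$. The
second and third parts of (\ref{e:agree}) follow from the last constraints in
(\ref{e:np}) and (\ref{e:types}), respectively. By (\ref{e:types}), $t$ takes
its values in $A$. Since $n$ swaps $P_0$ and $P_1$ while $t$ preserves them,
two objects that agree on $n$ or on $t$ lie in the same $P_p$. Hence the first
key in (\ref{e:np}) makes $n$ injective, and (\ref{e:tp}) and (\ref{e:agree})
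give the other two PFDs of $\T_M$. We thus have a finite model of $\T_M$ in
which $\init$ is nonempty, so $M$ returns.

Conversely, if $M$ returns, take the model of $\T_M$ built above with $m$ even,
doubling $m$ if necessary. Let $P_0$ consist of the even columns. Let $n_p$ be
$n$ on $P_p$ and the identity on $P_{\bar p}$, and let $t_{\bar p}=t\circ n_p$.
Then (\ref{e:types}), (\ref{e:np}) and (\ref{e:agree}) hold by construction,
and (\ref{e:tp}) follows from (\ref{e:active}), (\ref{e:next}) and
(\ref{e:agree}). This is a finite model of $\T'_M$ with
$(0,1)\in P_0\sqcap\init^0$, which proves the following.

\begin{theorem}
Finite logical implication in \dld\ remains undecidable for terminologies with
four features whose only PFDs are six unary keys and four unary functional
dependencies.
\end{theorem}

\begin{thebibliography}{9}

\bibitem{CKV90}
S.~S. Cosmadakis, P.~C. Kanellakis, and M.~Y. Vardi.
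\newblock Polynomial-time implication problems for unary inclusion
  dependencies.
\newblock {\em Journal of the ACM}, 37(1):15--46, 1990.

\bibitem{FKM25}
O.~Fiuk, E.~Kiero\'nski, and V.~Michielini.
\newblock Two-variable logic for hierarchically partitioned and ordered data.
\newblock In {\em Proc. KR}, 2025. Also arXiv:2512.09508.

\bibitem{Min67}
M.~L. Minsky.
\newblock {\em Computation: Finite and Infinite Machines}.
\newblock Prentice-Hall, 1967.

\bibitem{PH14}
I.~Pratt-Hartmann.
\newblock Logics with counting and equivalence.
\newblock In {\em Proc. CSL-LICS}, 2014.

\bibitem{TW01}
D.~Toman and G.~Weddell.
\newblock On attributes, roles, and dependencies in description logics and the
  Ackermann case of the decision problem.
\newblock In {\em Description Logics 2001}, pages 76--85. CEUR-WS vol.~49,
  2001.

\bibitem{TW05b}
D.~Toman and G.~Weddell.
\newblock On reasoning about structural equality in XML: a description logic
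  approach.
\newblock {\em Theoretical Computer Science}, 336(1):181--203, 2005.

\bibitem{TW14}
D.~Toman and G.~Weddell.
\newblock Undecidability of finite model reasoning in \dld.
\newblock arXiv:1408.4468, 2014.

\end{thebibliography}

\end{document}
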